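# Minimax Limits of Exploration with Approximate Distances in Batch Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Bayesian optimization (BO) becomes much cheaper when a model picks one point per round and geometric distance picks the rest. On a box, distance is known to reduce the Gaussian process (GP) variance at the optimal Matérn rate. Variance-based exploration, however, works on every candidate set. We determine how much of this guarantee survives for rules that know pairwise distances only up to a relative error $\eta$. We consider $N$ noisy evaluations on a worst-case finite subset of $[0,1]^d$, $d\ge2$, and objectives of bounded Matérn norm with smoothness $\nu>1$. Up to a factor $N^{o(1)}$, the minimax simple regret is
$$N^{-\nu/(2\nu+d)}+\big(\eta^{(d-1)/2}/N\big)^{1/(d+1)}.$$
For fixed $\eta>0$, distance therefore attains the optimal exponent exactly when $\nu\le d/(d-1)$. We also find the minimax exponents for $T$ rounds of one model-based point and $B-1$ distance-based points, again for fixed $\eta$. Above the threshold, if the distance rule does not see the model-based points and $B\le T^{(d-1)/2}$, the best parallel speedup is $B^{d/((d-1)\nu)}$.

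## 1 Introduction

Batch BO optimizes a noisy black-box function by evaluating $B$ points in each of $T$ rounds. Standard methods fill a batch by repeatedly updating the GP variance [3, 4], which is expensive when $B$ is large.

Nguyen, Gupta, Rana, Li and Venkatesh [1] proposed a cheaper method, UCB-DE. Its first point maximizes an upper confidence bound. Each remaining point comes from distance exploration (DE), which takes the point farthest from those already selected. They state a regret bound for finite domains that tends to zero as $B$ grows. A later version [2] runs DE on a finite candidate set and is judged by its final recommendation. We ask how well this design can possibly do when both the model-based rule and the distance rule are chosen optimally.

**Related work.** For Matérn kernels, maximizing the GP variance gives simple regret $\tilde O(N^{-\nu/(2\nu+d)})$ [5], and no algorithm has a better exponent [6]. Random exploration gives comparable variance bounds under regularity assumptions [7]. The closest result is by Kim, Hong and Lee [8], who show that farthest-point exploration on a box brings the largest variance down to $O(N^{-2\nu/(2\nu+d)})$ for every $\nu$. Their proof uses the shape of the domain. On an arbitrary domain, metric bandit algorithms [9] need only approximate distances, but they guarantee the Lipschitz rate $\tilde O(N^{-1/(d+2)})$ however smooth the objective is. We know of no earlier result locating the truth between these two rates.

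Our main tool is Yomdin's Remez inequality for discrete sets [10]. We also use hierarchies of nets with mass passed down the hierarchy [11, 12], barycentric spanners [13], and the square-root stability of near-isometries [14]. Our lower bounds adapt the bump functions of [6]. Repeating evaluations to save GP computation appears in [15].

**Contribution.** We prove lower bounds for all rules based on approximate distances, however adaptive or expensive, and we match them up to $N^{o(1)}$. For smooth kernels and fixed $\eta$, the exponent of such rules is $1/(d+1)$. Smoothness thus gains exactly one dimension over the Lipschitz rate. We then determine how much one model-based point per round adds. Finally, we show that UCB-DE itself, even with exact distances, has no parallel speedup on worst-case finite domains.

## 2 Limits of Distance Exploration

We define the class of rules, describe a near-optimal member, and state the rates. All proofs are in the supplement.

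### 2.1 Distance rules

Let $d\ge2$ and let $\mathcal X\subset[0,1]^d$ be a finite set of labelled points. Let $k$ be a Matérn kernel with smoothness $\nu>1$ and $k(x,x)=1$. The objective satisfies $\|f\|\le1$ in the reproducing kernel Hilbert space (RKHS) of $k$ on $\mathbb R^d$. Evaluations have independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ fixed. After $N$ evaluations the algorithm recommends $\hat x\in\mathcal X$. Its *regret* is $\mathbb E[\max_{\mathcal X}f-f(\hat x)]$.

For $\eta\in[0,1]$, an *$\eta$-table* is a symmetric array $\rho$ with
$$\rho(x,x')\le|x-x'|\le(1+\eta)\rho(x,x')\qquad(x,x'\in\mathcal X).$$
A *distance rule* is any randomized procedure that selects labels using $\rho$ and its own past evaluations. It knows $k,\sigma,\eta$ and the budget, but not the coordinates. Rules built from approximate nearest neighbours, coverings and packings are of this kind. The final recommendation may always use all data and the exact coordinates.

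Let $R(N,\eta)$ be the minimax regret when a distance rule selects all $N$ points. The worst case is over $\mathcal X$, $\rho$ and $f$.

In the batch setting, $B\ge2$ and $N=TB$. Each round has one *lead point*, chosen by any rule with access to the coordinates, the table and the whole history. A distance rule selects the other $B-1$ points. There are two cases.

- The distance rule is *blind* if it is told nothing about the lead evaluations. Random sampling and sequences precomputed from the table are blind.
- It is *guided* if it sees the labels of all lead points so far and all past outcomes. UCB-DE run on the table is guided.

The minimax regrets are $R_{\rm blind}(T,B)$ and $R_{\rm guided}(T,B)$.

Throughout, put
$$\nu^*=\frac d{d-1},\qquad M=\exp\sqrt{\log(eN)}=N^{o(1)}.$$
We write $a\preceq b$ if $a\le M^Cb$, and $a\approx b$ if $a\preceq b\preceq a$. The symbol $\asymp$ hides constants only. Constants $c,C>0$ depend on $d,k,\sigma$, and on $\eta$ only where $\eta$ is said to be fixed.

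### 2.2 Connection to the geometry of polynomials

Take a grid of spacing $\epsilon$ in a hyperplane, and lift one point by a small multiple of $\epsilon$. A table of fixed precision does not reveal which of the $\epsilon^{-(d-1)}$ points has moved. A smooth function can vanish on the hyperplane and have size $\epsilon$ at the lifted point. Finding its sign takes $\epsilon^{-2}$ evaluations there, and so about $\epsilon^{-(d+1)}$ in total.

The harder fact is that no domain causes a larger loss. A cell with many more separated points than a hypersurface can hold controls every polynomial of bounded degree, wherever those points lie. A cell with fewer points is cheap to refine. Algorithm 1 exploits both cases by dividing its budget equally among the children of each cell.

To *split a set at scale $r$*, select centres by farthest-point selection in $\rho$ until every point is within $\rho$-distance $r/4$ of a centre. Then assign each point to a nearest centre. The centres are more than $r/4$ apart, and the cells have Euclidean diameter at most $r$. Put
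$$\Gamma(\epsilon)=\epsilon^{-d/\nu}+(\sqrt\eta/\epsilon)^{d-1}.$$

---

**Algorithm 1** Balanced distance exploration.

**Input:** an $\eta$-table on a set $S_0$ of diameter at most 1, and an accuracy $\epsilon$.

1. Let $r_j=M^{-j}$ and let $J$ be the first level with $r_J\le\epsilon$. Give $S_0$ level 0 and mass 1.
2. For $j=0,\dots,J-1$, split each level-$j$ cell at scale $r_{j+1}$ and divide its mass equally among its children.
3. Keep the cells of mass at least $M^{-A_0}/\Gamma(\epsilon)$, where $A_0$ is a large constant.

**Output:** the set $Z$ of centres and anchors of the kept cells.

---

The *anchors* of a cell are a bounded number of its points, chosen from the table as in Lemma 8.

Let $\mathcal P$ be the polynomials of degree at most $p=\lfloor\nu\rfloor$. For $g\in C^1(\mathbb R^d)$, let $[g]$ be the least constant such that every ball $U$, of any radius $r$, admits $P\in\mathcal P$ with
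$$|g-P|+r|\nabla(g-P)|\le[g]\,r^\nu\quad\text{on }U.$$
This seminorm vanishes on $\mathcal P$.

**Lemma 1.** *Let $N^{-1/2}\le\epsilon\le1$. The output of Algorithm 1 has $|Z|\preceq\Gamma(\epsilon)$. Suppose that $[g]\le1$, that $|\nabla g|\le1$ within distance $2d$ of $S_0$, and that $|g|\le\epsilon$ on $Z$. Then $|g|\preceq\epsilon$ on $S_0$.*

### 2.3 Convergence analysis

Our first theorem concerns distance alone.

**Theorem 2.** *In the setting of Section 2.1, uniformly in $N\ge1$ and $\eta\in[0,1]$,*
$$R(N,\eta)\approx N^{-\frac\nu{2\nu+d}}+\left(\frac{\eta^{(d-1)/2}}N\right)^{\frac1{d+1}}.$$

For fixed $\eta>0$, the second term has the worse exponent exactly when $\nu>\nu^*$. Our second theorem adds the lead points.

**Theorem 3.** *In the same setting, fix $\eta\in(0,1]$ and let $T\ge1$, $B\ge2$. If $\nu\le\nu^*$, then $R_{\rm blind}\approx R_{\rm guided}\approx(TB)^{-\nu/(2\nu+d)}$. If $\nu>\nu^*$, then*
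$$R_{\rm blind}\approx\begin{cases}\big(TB^{\nu^*/\nu}\big)^{-\frac\nu{2\nu+d}},&B\le T^{(d-1)/2},\\[2pt](TB)^{-\frac1{d+1}},&B\ge T^{(d-1)/2},\end{cases}$$
$$R_{\rm guided}\approx\max\Big\{(TB)^{-\frac\nu{2\nu+d}},\ \big(T^{\nu/\nu^*}B\big)^{-\frac1{d+1}}\Big\}.$$

In the first blind regime, $B$ workers are worth only $B^{\nu^*/\nu}$ fully informed ones. In the guided rate, the second term takes over at $B=T^{2\nu/d}$, and linear speedup ends there. The lower bounds lose only constants, apart from a logarithmic factor in the guided case.

The squared exponential (SE) kernel, used in [1], behaves as $\nu=\infty$.

**Corollary 4.** *For the SE kernel, up to factors $N^{o(1)}$, the regret $R(N,\eta)$ equals $N^{-1/2}+(\eta^{(d-1)/2}/N)^{1/(d+1)}$. For fixed $\eta>0$, up to such factors, $R_{\rm blind}$ equals $\min\{T^{-1/2},(TB)^{-1/(d+1)}\}$.*

### 2.4 Precision and computation

For $\nu>\nu^*$, Theorem 2 shows that a distance rule can attain the optimal exponent if and only if
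$$\eta\le N^{-\frac{2(\nu-\nu^*)}{2\nu+d}+o(1)}.$$
For the SE kernel the condition is $\eta\le N^{-1+o(1)}$. This is only $O(\log N)$ bits per distance, so the practical restriction is on design criteria. A criterion that cannot tell apart nearly isometric domains discards information that the GP variance uses.

For fixed $\eta$, any single point of a cell can serve as its anchor. Algorithm 1 then needs only farthest-point selection and counting. When $\eta\to0$, choosing anchors requires a configuration consistent with the table, and we make no claim about the cost of finding one.

### 2.5 Connection to UCB-DE with exact distances

The rule in [1] uses exact distances, but it only compares them. It also never repeats a point while an unvisited one remains. Each property alone forces a loss.

**Proposition 5.** *Let $d\ge2$, and let all algorithms start without data.*

*(a) Suppose all $N$ points are selected by a rule that sees only its past evaluations and the exact order of all pairwise distances. For Matérn and SE kernels, its worst-case regret over finite domains is at least $cN^{-3/8}$.*

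*(b) Combine exact DE with any lead rule and any recommendation. For the Matérn kernel and all $T,B$, the worst-case regret over finite domains is at least $cT^{-\nu/(2\nu+d)}$.*

*(c) Draw $f$ from the centred GP with the SE kernel. For all large $B$ there is a domain of $2B+2$ points on which, with probability at least $c$, every point in the second batch of UCB-DE is suboptimal by at least 1.*

Part (a) is a polynomial loss for the SE kernel and for $\nu>3d/2$. We do not claim that its exponent is sharp. Part (b) is the rate of a single worker.

Part (c) concerns Theorem 4 of [1]. We read its batch regret as in [4], as the sum over rounds of the smallest regret in the batch. Together with Lemma 3 of [1], that theorem would make the batch regret at $T=2$ tend to zero in probability on these domains as $B\to\infty$. It therefore cannot hold with constants uniform over finite domains.

## 3 Comparison of Rates

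Table 1 evaluates the theorems for the Matérn-5/2 kernel, which is above the threshold in every dimension $d\ge2$. The entries are worst-case rates, and the hard domains depend on the budget. They do not conflict with the guarantees on boxes in [8] or with the experiments in [1].

**Table 1:** Rates for $\nu=5/2$ and fixed $\eta>0$, up to $N^{o(1)}$.

| Dimension | 2 | 3 | 6 | 10 |
|---|---|---|---|---|
| Regret exponent, GP variance [5] | 5/14 | 5/16 | 5/22 | 1/6 |
| **Regret exponent, best distance rule** | **1/3** | **1/4** | **1/7** | **1/11** |
| Regret exponent, Lipschitz guarantee [9] | 1/4 | 1/5 | 1/8 | 1/12 |
| Best blind speedup, $B\le T^{(d-1)/2}$ | $B^{4/5}$ | $B^{3/5}$ | $B^{12/25}$ | $B^{4/9}$ |
| Largest $B$ with linear guided speedup | $T^{5/2}$ | $T^{5/3}$ | $T^{5/6}$ | $T^{1/2}$ |

# Supplement

## A Proof of Lemma 1

Put $D=\dim\mathcal P$. Every finite set of vectors contains a basis of its span in which all its members have coefficients in $[-1,1]$. To see this, take a basis of largest absolute determinant and apply Cramer's rule. We call such a basis a *spanner* [13].

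We also use the standard equivalence
$$\|f\|^2\asymp\int(1+|\omega|^2)^{\nu+d/2}|\hat f(\omega)|^2\,d\omega.\tag{1}$$

**Lemma 6.** $[f]+\sup|\nabla f|\le C\|f\|$.

*Proof.* The gradient bound follows from (1), Cauchy–Schwarz and $\nu>1$. In the same way, for $r>0$ and $i\in\{0,1\}$,
$$\int_{|\omega|>1/r}|\omega|^i|\hat f|\le C\|f\|r^{\nu-i},\qquad\int_{|\omega|\le1/r}|\omega|^{p+1}|\hat f|\le C\|f\|r^{\nu-p-1}.$$
Given a ball of radius $r$, let $P$ be the degree-$p$ Taylor polynomial, at its centre, of the low-frequency part of $f$. The first inequality bounds the high-frequency part and its gradient. The second bounds the Taylor remainder and its gradient. ∎

The next lemma is a form of Yomdin's inequality [10]. We include a derivation.

**Lemma 7.** *There is a constant $\kappa\ge1$ with the following property. Let $U$ be a ball of radius $2dr$. Let $W\subset U$ have more than $\kappa M^{d-1}$ points, pairwise at least $r/(4M)$ apart. Then every $P\in\mathcal P$ satisfies*
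$$\sup_U\,(|P|+r|\nabla P|)\le CM^p\max_W|P|.$$

*Proof.* We use two published results.

- For a nonzero polynomial of degree at most $2p$ and $t\le1$, the $t$-neighbourhood of its real zeros in a ball of radius $4d$ has volume at most $Ct$ [16].
- If $E$ is a subset of positive volume of a convex body $U$, then $\sup_U|P|\le(4d\operatorname{vol}U/\operatorname{vol}E)^p\sup_E|P|$ for $P\in\mathcal P$ [17].

By scaling, assume $r=1$ and $|P|\le1$ on $W$. The open balls of radius $1/(8M)$ around the points of $W$ are disjoint. By the first result applied to $P^2-4$, at most $C_1M^{d-1}$ of them meet $\{|P|=2\}$. Take $\kappa=C_1+1$. The remaining balls have total volume at least $c/M$, and $|P|<2$ on them by connectedness. The second result gives $\sup_U|P|\le CM^p$. Equivalence of norms on $\mathcal P$ gives the gradient bound. ∎

**Lemma 8.** *Let $S$ have diameter at most $r$. From its $\eta$-table one can choose a set $F\subset S$ of at most $D$ anchors with the following property. For $x\in S$, the ball $U$ of radius $2dr$ around $x$, and every $g$,*
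$$|g(x)|\le D\max_F|g|+C\Big(r^\nu[g]+\sqrt\eta\,r\sup_U|\nabla g|\Big).$$

*Proof.* Choose any configuration $\psi:S\to\mathbb R^d$ consistent with the table. One exists, since the true configuration is consistent. Let $F$ index a spanner of the functionals $Q\mapsto Q(\psi(v))$ on $\mathcal P$, for $v\in S$.

For the analysis, translate both configurations so that the same point of $S$ is at the origin. Corresponding squared distances differ by at most $3\eta r^2$. By polarization, corresponding inner products differ by at most $5\eta r^2$.

Take a spanner $(\psi(v_i))_i$ of $\psi(S)$, which has at most $d$ members. Let $L$ be a linear map with $L\psi(v_i)=v_i$. Write $\psi(v)=\sum_i\alpha_i\psi(v_i)$ with $|\alpha_i|\le1$. Expanding $|v-\sum_i\alpha_iv_i|^2$ in inner products gives
$$|v-L\psi(v)|^2\le5(d+1)^2\eta r^2.$$
Also $|L\psi(v)|\le dr$, so $L\psi(v)\in U$.

Let $P$ approximate $g$ on $U$ as in the definition of $[g]$. For all $v\in S$,
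$$|g(v)-P(L\psi(v))|\le C\Big(r^\nu[g]+\sqrt\eta\,r\sup_U|\nabla g|\Big).$$
Since $P\circ L\in\mathcal P$, the choice of $F$ gives $|P(L\psi(x))|\le D\max_{v\in F}|P(L\psi(v))|$. The last two inequalities prove the lemma. ∎

*Proof of Lemma 1.* We have $J\le2\log M$, so $C^J\preceq1$ for every constant $C$. Each level has total mass 1. Hence $|Z|\le(J+1)(D+1)M^{A_0}\Gamma(\epsilon)\preceq\Gamma(\epsilon)$.

By a volume argument, a cell has at most $(9M)^d$ children. Call it *thick* if it has more than $\kappa M^{d-1}$.

Fix $x\in S_0$. Let $S_j$ be its level-$j$ cell, $\mu_j$ the mass of $S_j$, and $U_j$ the ball of radius $2dr_j$ around $x$. We always have $\mu_j\succeq r_j^d$. None of the mass estimates below depends on $A_0$. So, for $A_0$ large enough, each cell shown to have mass $\succeq1/\Gamma(\epsilon)$ is kept, and so are its children.

Put $h=\epsilon^{1/\nu}$, and let $j_0\le J$ be the first level with $r_{j_0}\le h$. For $j\le j_0$ we have $\mu_j\succeq h^d\ge1/\Gamma(\epsilon)$, so $S_j$ and its children are kept.

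*Step 1: the last thick cell above scale $h$ bounds the gradient.* Let $a$ be the largest level $j<j_0$ at which $S_j$ is thick. If there is none, put $a=0$. In both cases $h\le r_a\le1$, and we claim that
$$|\nabla g|\preceq r_a^{\nu-1}\quad\text{on }U_a.\tag{2}$$
If there is no such thick level, this is a hypothesis. Otherwise let $P$ approximate $g$ on $U_a$. The centres of the children of $S_a$ lie in $Z$, so $|P|\le\epsilon+Cr_a^\nu\le C'r_a^\nu$ at those centres. Lemma 7 and the bound on $\nabla(g-P)$ give (2).

*Step 2: the refinement stops at a kept cell.* Let $b\ge j_0$ be the first level at which

(i) $\sqrt\eta\,r_br_a^{\nu-1}\le\epsilon$, or

(ii) $S_b$ is thick.

Condition (i) holds at level $J$, so $b$ exists. If $b=j_0$, then $S_b$ and its children are kept.

Suppose $b>j_0$. None of $S_{a+1},\dots,S_{b-1}$ is thick, so
$$\mu_b\ge(9M)^{-d(a+1)}(\kappa M^{d-1})^{-(b-a-1)}\succeq r_ar_b^{d-1}.$$
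Condition (i) fails at level $b-1$. Hence $\eta>0$ and $r_b\ge\epsilon r_a^{1-\nu}/(M\sqrt\eta)$, which gives
$$\mu_b\succeq(\epsilon/\sqrt\eta)^{d-1}\,r_a^{\,d-\nu(d-1)}.$$
The right side is monotone in $r_a\in[h,1]$. Its values at the endpoints are $\eta^{-(d-1)/2}h^d$ and $(\epsilon/\sqrt\eta)^{d-1}$, and both are at least $1/\Gamma(\epsilon)$. So again $S_b$ and its children are kept.

*Step 3: the stopping cell controls $g(x)$.* Note that $r_b^\nu\le\epsilon$ and $U_b\subset U_a$. In case (i), Lemma 8 and (2) give $|g(x)|\preceq\epsilon$. In case (ii), let $P$ approximate $g$ on $U_b$. Then $|P|\le C\epsilon$ at the centres of the children of $S_b$. Lemma 7 gives $|P(x)|\preceq\epsilon$, and hence $|g(x)|\preceq\epsilon$. ∎

## B Upper Bounds

A few points chosen with exact coordinates can correct the polynomial part of $f$ on each coarse cell. The remainder has a smaller gradient and needs less refinement.

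**Lemma 9.** *Let $N^{-1/2}\le\epsilon\le1$ and $K\ge1$. There are sets $Z,Y\subset\mathcal X$, with $Z$ determined by the table and $Y$ by the table and the coordinates, such that*
$$|Z|\preceq\epsilon^{-d/\nu}+K^{1-\nu/\nu^*}(\sqrt\eta/\epsilon)^{d-1},\qquad|Y|\le C_0\min\{K,\epsilon^{-d/\nu}\},$$
*and every $f$ in the RKHS satisfies*
$$\max_{\mathcal X}|f|\preceq\max_{Z\cup Y}|f|+\epsilon\|f\|.\tag{3}$$
*If $K=1$, one can take $Y=\emptyset$.*

*Proof.* We may assume $K\le\epsilon^{-d/\nu}$, since the sets for $K=\epsilon^{-d/\nu}$ also serve all larger $K$. Put $w=K^{-1/d}$ and split $\mathcal X$ at scale $w$, obtaining at most $CK$ cells. Rescale each cell $S$ by $1/w$ and run Algorithm 1 with accuracy $\epsilon w^{-\nu}\in[\epsilon,1]$. Call the output $Z_S$, and put $Z=\bigcup_SZ_S$. Then $|Z|\preceq K\Gamma(\epsilon w^{-\nu})$, which is the stated bound.

Let $\|g\|_S$ be the larger of $[g]$ and $w^{1-\nu}\sup|\nabla g|$, with the supremum taken within distance $2dw$ of $S$. The map $g\mapsto w^{-\nu}g(w\,\cdot)$ preserves $[g]$. By Lemma 1 and homogeneity,
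$$|g(x)|\preceq\max_{Z_S}|g|+\epsilon\|g\|_S\qquad(x\in S).\tag{4}$$
If $K=1$, then (4) and Lemma 6 already give (3).

In general, (4) bounds a linear functional on $\{g:[g]<\infty\}$ by a sum of two seminorms. Apply Hahn–Banach to the diagonal in the product of this space with itself. This gives linear functionals $\ell_x,e_x$ with
$$g(x)=\ell_xg+e_xg,\qquad|\ell_xg|\preceq\max_{Z_S}|g|,\qquad|e_xg|\preceq\epsilon\|g\|_S.$$
Let $Y_S\subset S$ index a spanner of the restrictions $e_x|_{\mathcal P}$, and put $Y=\bigcup_SY_S$. Then $|Y_S|\le D$. For each $x\in S$ there are coefficients $|\alpha_y|\le1$ such that $e_x-\sum_{y\in Y_S}\alpha_ye_y$ vanishes on $\mathcal P$.

Apply Lemma 6 on a ball of radius $(2d+1)w$ around a point of $S$. It gives $P\in\mathcal P$ with $\|f-P\|_S\le C\|f\|$. Now (3) follows from the identity
$$f(x)=\ell_xf+\sum_y\alpha_y\big(f(y)-\ell_yf\big)+\Big(e_x-\sum_y\alpha_ye_y\Big)(f-P).\qquad∎$$

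*Upper bounds in Theorems 2 and 3.* Suppose each point of $Z\cup Y$ is evaluated $\lceil\epsilon^{-2}\rceil$ times, with sample means $\bar y$. Then
$$\mathbb E\max_{Z\cup Y}|\bar y-f|\le\sigma\epsilon\sqrt{2\log(2N)}.$$
Choose $\tilde f$ in the unit ball to minimize $\max_{Z\cup Y}|\tilde f-\bar y|$, and recommend its maximizer on $\mathcal X$. We have $\max_{Z\cup Y}|\tilde f-f|\le2\max_{Z\cup Y}|\bar y-f|$. Applying (3) to $\tilde f-f$ shows that the regret is $\preceq\epsilon$.

It remains to fit these evaluations into the budget. Let $\epsilon_*$ be the claimed rate, which is always at least $N^{-\nu/(2\nu+d)}$. Put $\epsilon=M^A\epsilon_*$ for a large constant $A$. If $\epsilon>1$ there is nothing to prove, since the regret is at most 2. In each case we choose $K$ so that
$$K^{1-\nu/\nu^*}\eta^{(d-1)/2}\epsilon_*^{-(d+1)}\le CN.\tag{5}$$
For $A$ large, Lemma 9 then gives $(|Z|+|Y|+1)\lceil\epsilon^{-2}\rceil\le N/4$.

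*Cases without lead points.* Take $K=1$ and $Y=\emptyset$. Then (5) holds for Theorem 2, for Theorem 3 with $\nu\le\nu^*$, and for the blind case with $B\ge T^{(d-1)/2}$. The distance rule evaluates $Z$.

*Blind, $\nu>\nu^*$ and $B\le T^{(d-1)/2}$.* Take $K=K_*:=T\epsilon_*^2$. Direct substitution gives
$$K_*\ge1,\qquad K_*^{\nu/d}\epsilon_*=B^{-1/(d-1)},\tag{6}$$
and (5) follows. The distance rule evaluates $Z$. The lead rule evaluates $Y$, which takes at most $2C_0K_*\epsilon^{-2}\le T$ rounds.

*Guided, $\nu>\nu^*$.* Take $K=\max\{1,T/(2C_0)\}\asymp T$. Then (5) holds and $|Y|\le T/2$. During the first $\lfloor T/2\rfloor$ rounds the lead rule cycles through $Y$, or repeats one point if $Y$ is empty. The distance rule records these labels. It then evaluates them and $Z$ in its remaining slots, of which there are at least $N/4$. ∎

## C Lower Bounds

Write $\mathbb P_0,\mathbb E_0$ for a run with $f=0$, and $N_z$ for the number of evaluations at $z$.

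**Lemma 10.** *Let $|\mathcal X|\ge2$ and $u>0$. Suppose $\|g\|\le1$, $g(z)>0$, and $g=0$ on $\mathcal X\setminus\{z\}$. If an algorithm has $\mathbb P_0(N_z\le u)\ge1/2$, then its regret is at least $c\min\{g(z),u^{-1/2}\}$ for some $f$ in the unit ball. In particular this holds if $\mathbb E_0N_z\le u/2$.*

*Proof.* Put $\epsilon=\min\{g(z),u^{-1/2}\}$ and $f_\pm=\pm\epsilon g/g(z)$. Let $\Sigma$ be the sum of the outcomes at $z$. The likelihood ratios of $f_\pm$ against $0$ are
$$\exp\big(\pm\epsilon\Sigma/\sigma^2-\epsilon^2N_z/(2\sigma^2)\big).$$
Under $\mathbb P_0$, the outcomes at $z$ form an initial segment of an i.i.d. $\mathcal N(0,\sigma^2)$ sequence. By Kolmogorov's maximal inequality, the event $\{N_z\le u,\ |\Sigma|\le2\sigma\sqrt u\}$ has probability at least $1/4$. On this event both ratios are at least $c_1=\exp(-2/\sigma-1/(2\sigma^2))$. The two regrets therefore sum to
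$$\epsilon\,\mathbb P_+(\hat x\ne z)+\epsilon\,\mathbb P_-(\hat x=z)\ge c_1\epsilon/4.\qquad∎$$

**The hard domains.** Choose integers $q\ge1$ and $m\ge2$, and a number $\theta\in(0,1]$. Put
$$K=q^d,\qquad w=1/q,\qquad n=m^{d-1},\qquad s=w/(4m).$$
Divide $[0,1]^d$ into $K$ cubes of side $w$, with centres $o_j$. The *flat configuration* has in cube $j$ the $n$ points $o_j+s\,(i_1,\dots,i_{d-1},0)$, where each $i_l\in\{1,\dots,m\}$. A *placement* selects one point in each cube and raises its last coordinate by $\theta s$, keeping its label. Call the raised points $z_1,\dots,z_K$.

Let $\rho_0$ be the distances of the flat configuration. Between distinct points they are at least $s$. In the following two cases, one table is valid for all placements.

- If $K=1$ and $\theta=\sqrt\eta$, use $\rho_0$. Each squared distance increases by $0$ or $\eta s^2$.
- For any $K$ and $\theta=\eta/4$, use $(1-\eta/4)\rho_0$. Each distance changes by at most $\eta s/4$, and $1+\eta/4\le(1+\eta)(1-\eta/4)$.

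Fix a smooth $\chi$ supported in $(-\frac12,\frac12)^d$ with $\chi(v)=v_d$ on $[-\frac14,\frac14]^d$. By (1) and a change of variables,
$$g_j(x)=c\,w^\nu\chi\big((x-o_j)/w\big)$$
has norm at most 1 for a small constant $c$. It vanishes on $\mathcal X\setminus\{z_j\}$, and $g_j(z_j)=c\,\theta w^\nu/(4m)$. By Lemma 10, if some placement and some $j$ have $\mathbb P_0(N_{z_j}\le u)\ge1/2$, the worst-case regret is at least
$$c\min\{\theta K^{-\nu/d}/m,\ u^{-1/2}\}.\tag{7}$$
Below, $K\asymp y$ means that we round $y\ge1$ up to a $d$-th power.

**The term common to all algorithms.** Take $m=2$, $\theta=1$, any placement, its exact table, and $K\asymp N^{d/(2\nu+d)}$. Some $j$ has $\mathbb E_0N_{z_j}\le N/K$. So (7) gives the bound $cN^{-\nu/(2\nu+d)}$ of [6]. This settles Theorem 3 for $\nu\le\nu^*$.

**Theorem 2.** If $\eta N<1$, the second term is at most $N^{-1/2}$, and we are done. Otherwise take $K=1$, $\theta=\sqrt\eta$ and $m\asymp(\eta N)^{1/(d+1)}$. Under $\mathbb P_0$, the law of the selected labels does not depend on the placement. Raise a point with $\mathbb E_0N_z\le N/n$. Then (7) gives
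$$c\min\Big\{\sqrt\eta/m,\ \sqrt{m^{d-1}/N}\Big\}\asymp\big(\eta^{(d-1)/2}/N\big)^{1/(d+1)}.\qquad∎$$

**Theorem 3, blind case.** Take $\theta=\eta/4$ and a uniformly random placement. Under $\mathbb P_0$, the labels selected by the distance rule are independent of the placement. In expectation, at most $N/n$ of them are raised. The lead rule adds at most $T$ evaluations. Hence some placement and some $j$ have $\mathbb E_0N_{z_j}\le(T+N/n)/K$, and
$$R_{\rm blind}\ge c\min\left\{\frac{K^{-\nu/d}}m,\ \sqrt{\frac K{T+N/m^{d-1}}}\right\}.\tag{8}$$
If $B\le T^{(d-1)/2}$, take $m=\lceil B^{1/(d-1)}\rceil$ and $K\asymp K_*$. By (6), both terms have order $\epsilon_*$.

For any $T$ and $B$, the choice $K=1$, $m=\lceil N^{1/(d+1)}\rceil$ gives $c\min\{T^{-1/2},N^{-1/(d+1)}\}$. This equals $cN^{-1/(d+1)}$ when $B\ge T^{(d-1)/2}$. ∎

**Theorem 3, guided case.** The lead rule can now describe the placement through its choice of labels. We make the placement too long to describe.

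By the common term, we may assume $B\ge T^{2\nu/d}$. Take $\theta=\eta/4$, $m\asymp(BT^{-2\nu/d})^{1/(d+1)}$ and $K\asymp AT\log(eN)$. Since $\log(Kn)\le\log A+C\log(eN)$, a large constant $A$ ensures
$$K\ge4T\log(Kn)+6.\tag{9}$$

Let $f=0$, and condition on the random seeds and on the noise in every evaluation slot. All evaluated labels are then determined by the sequence of $T$ lead labels, which has at most $(Kn)^T$ possible values.

Fix one such sequence. Call a label *heavy* if it is evaluated more than $u=32N/(Kn)$ times. Let $\pi_j$ be the fraction of heavy labels in cube $j$, so that $\sum_j\pi_j\le K/32$. For a uniformly random placement, the number $H$ of heavy raised points satisfies
$$\mathbb E\,4^H=\prod_j(1+3\pi_j)\le e^{3K/32},\qquad\mathbb P(H\ge K/4)\le e^{3K/32}\,4^{-K/4}\le e^{-K/4}.$$
By (9) and a union bound, with probability at least $3/4$ the placement has $H<K/4$ for every lead sequence. This includes the sequence that actually occurs, so the actual run has $\mathbb EH\le K/2$.

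Averaging over the seeds and the noise, some placement and some $j$ have $\mathbb P_0(N_{z_j}\le u)\ge1/2$. Since $T\le K\le CT\log(eN)$, (7) gives
$$R_{\rm guided}\ge c\,(\log eN)^{-\nu/d}\min\Big\{T^{-\nu/d}/m,\ \sqrt{m^{d-1}/B}\Big\}.$$
Both terms in the minimum have order $(T^{\nu/\nu^*}B)^{-1/(d+1)}$. ∎

**Corollary 4.** By (1), the SE unit ball lies in a multiple of the Matérn unit ball for every $\nu$. Taking $\nu$ arbitrarily large gives the upper bounds.

For the lower bounds take $K=1$ and replace $g_1$ by $c\,(x_d-\frac12)k(x,o_1)$. This is a multiple of a derivative of $k$ in its second argument, so it lies in the unit ball for small $c$. It vanishes on the hyperplane $x_d=\frac12$ and is at least $c'\theta/m$ at $z_1$. Hence (7) and (8) hold with $K=1$, and the choices of $m$ made above apply. The term $N^{-1/2}$ follows from $m=2$, $\theta=1$, the exact table and $u=N$. ∎

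## D Proof of Proposition 5

*(a)* We use a set with distinct differences. Ellenberg and Jain [19] use additive constructions in a related way for ordinal embedding.

Let $n\asymp N^{1/4}$ be an odd prime, and put $t_i=2ni+(i^2\bmod n)$ for $0\le i<n$. The positive differences of these integers are distinct [18], and each exceeds $n$. Place points at $(\frac12+t_i/(8n^2),\frac12,\dots,\frac12)$. The squared distances of different pairs differ by more than $1/(32n^3)$.

Raise the last coordinate of one point by $n^{-3/2}/8$. This adds at most $1/(64n^3)$ to each squared distance, so the order is unchanged. We may therefore raise a point $z$ with $\mathbb E_0N_z\le N/n$. Lemma 10, with the function $g_1$ for $K=1$ or its SE version, gives regret at least $c\min\{n^{-3/2},\sqrt{n/N}\}\asymp N^{-3/8}$.

*(b)* Take a hard domain with $m=2$, $\theta=1$ and $K\asymp T^{d/(2\nu+d)}$. Add $N$ new points on the horizontal hyperplane through $o_1$, where every $g_j$ vanishes. An unvisited point always remains, so DE selects each $z_j$ at most once. Some $j$ thus has $\mathbb E_0N_{z_j}\le1+T/K$, and (7) gives the claim.

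*(c)* Let $\Pi=\{x\in[0,1]^d:x_d=\frac12\}$. The domain consists of $2B$ points of $\Pi$ and the two points $z_\pm=(\frac12,\dots,\frac12,\frac12\pm\frac12)$.

While either of $z_\pm$ is unvisited, DE selects points at distance at least $\frac12$ from all earlier ones. This can happen only a bounded number of times. So for large $B$, the first batch contains each of $z_\pm$ exactly once, with noise $\xi_\pm$ say. In the second batch, only the lead point can be one of them.

By reflection symmetry, $\Delta=f(z_+)-f(z_-)$ is independent of the pair $(f|_\Pi,\ f(z_+)+f(z_-))$. The first batch depends on $\Delta$ only through $V=\Delta+\xi_+-\xi_-$. Choose a constant $A$ such that, with probability at least $1/2$, each of $\sup_\Pi|f|$, $|f(z_+)+f(z_-)|$ and $|V|$ is at most $A$.

Condition on $f|_\Pi$, on $f(z_+)+f(z_-)$, on the first batch and on any random seed. On the event above, $\Delta$ is conditionally Gaussian with a fixed positive variance and a mean of absolute value at most $A$. Each of the events $\pm\Delta\ge3A+2$ therefore has conditional probability at least $c$. On the event with sign $\pm$, the value $f(z_\pm)$ exceeds every other value on $\mathcal X$ by at least 1. The second batch is determined by the conditioning and misses at least one of $z_\pm$, which proves the claim. ∎
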